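\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\two}{\mathbf{2}}
\DeclareMathOperator{\syz}{syz}

\begin{document}

\title{Invariants of Doubly Exponential Degree\\ in Genetic Linkage Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affected sibling pair models for a $k$-locus disease are projective varieties, which Hallgr\'{\i}msd\'ottir and Sturmfels cut out by resultants of degree $k!\,4^k$. We show that generating the ideal of invariants requires degree $2^{2^{\Theta(k)}}$ in the worst case over the penetrances. The lower bound comes from special penetrances for which the parametrization is nevertheless birational and free of base points. It rests on a universality theorem for the set of allele frequencies that a model fails to identify. For set-theoretic equations the worst-case degree is $2^{\Theta(k\log k)}$, while degree $2\cdot 4^k$ suffices when there are no base points.
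\end{abstract}

\section{Introduction}

Two siblings with the same hereditary disease tend to have received the same parental chromosome segments near the genes that cause it. At each locus they share $0$, $1$ or $2$ alleles \emph{identical by descent} (IBD), and linkage analysis searches for loci where this sharing is unusually high. For a disease with $k$ unlinked genes, the joint distribution of the IBD sharing is a table $z$ of format $3\times\cdots\times 3$. It depends on the allele frequencies $p_1,\ldots,p_k$ and on a table $f$ of $3^k$ penetrances, one for each genotype. Linear inequalities on $z$ were studied by Holmans \cite{holmans} and by Dudoit and Speed \cite{ds}.

Hallgr\'{\i}msd\'ottir and Sturmfels \cite{hs} studied the polynomial equations on $z$. They fix the penetrances, which they call \emph{model characteristics}, and let $p$ vary. This gives a variety $X_f$, and the forms vanishing on it are the \emph{invariants} of the model. For general characteristics they cut out $X_f$, as a set, by resultants of degree $4$ when $k=1$ and degree $32$ when $k=2$. They note that their method gives degree $k!\,4^k$ for $k$ loci.

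There are two natural ways to strengthen this description. One could ask for generators of the ideal $I_f$ of all invariants, or one could ask for set-theoretic equations of lower degree. We show how far each can go, uniformly in $f$. Let $\gamma(f)$ be the least $d$ such that $I_f$ is generated in degree at most $d$. Let $\sigma(f)$ be the least $d$ such that $X_f$ is the zero set of forms of degree at most $d$. Our main results are
$$ \max_f \,\gamma(f) \,=\, 2^{2^{\Theta(k)}}
\qquad\hbox{and}\qquad
\max_f \,\sigma(f) \,=\, 2^{\Theta(k\log k)}, $$
where $f$ ranges over the nonzero tables with entries in $[0,1]$. Both lower bounds use special characteristics, and neither is a statement about general $f$. The examples for $\gamma$, however, have no base points and have degree exactly $k!\,4^k$, so the method of \cite{hs} applies to them without change.

Doubly exponential degrees for ideal membership and syzygies go back to Mayr and Meyer \cite{mm}; see also \cite{bs,koh,yap}. Prime ideals with generators of such degrees were constructed by Chistov \cite{chistov}, and by McCullough and Peeva \cite{mp}, whose \emph{Rees-like algebras} turn syzygies into defining equations. We use their idea. Those constructions are free to choose every coordinate function, whereas the $3^k$ coordinates of a linkage model are all dictated by a single polynomial. Our contribution is to show that this rigid family contains, locally, the Rees-like algebra of any multilinear system with two auxiliary equations adjoined, at the cost of logarithmically many extra loci.

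Section 2 rewrites the model in terms of variance components and finds its base points. Section 3 proves the universality theorem. In Section 4 we recover syzygies from the gradients of invariants, and we bound $\gamma$ from below and above. Section 5 treats $\sigma$: some models with base points need degree $k^{(1/2-o(1))k}$, while without base points the factor $k!$ of \cite{hs} can be replaced by $2$. Section 6 gives a numerical instance and discusses the statistical meaning of the examples.

\section{Derivation of the $k$-Locus Model}

As in \cite{hs}, the loci are unlinked, each has two alleles, and all parental alleles are independent. The characteristic $f_{i_1\cdots i_k}$ is the probability of disease given $i_j$ disease alleles at locus $j$. Put $q_j=1-p_j$ and $h_j=p_jq_j$. The \emph{prevalence} of the disease is
$$ K(p) \,=\, \sum_{i\in\{0,1,2\}^k} f_i\,\prod_{j=1}^k \binom{2}{i_j}p_j^{i_j}q_j^{2-i_j}. $$
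The map $f\mapsto K$ is a linear bijection from real tables to real polynomials of degree at most two in each variable. Constant tables correspond to constants. For $\alpha\in\{0,1,2\}^k$ we set, in multi-index notation,
\begin{equation}\label{V}
V_\alpha(p) \,=\, h^\alpha\cdot\bigl(\partial^\alpha K/\alpha!\bigr)^2 .
\end{equation}
For $\alpha\neq0$ these are constant multiples of the genetic variance components. The following is a form of the classical formula for the covariance between relatives \cite{james,kempthorne}.

\begin{prop}\label{components}
Up to a normalizing constant, the IBD sharing probabilities of an affected sibling pair are
$$ z \,=\, N^{\otimes k}\cdot V(p), \qquad\hbox{where}\quad
N=\begin{pmatrix}4&0&0\\ 8&2&0\\ 4&2&4\end{pmatrix}. $$
\end{prop}

\begin{proof}
Let $k=1$. An individual whose two alleles have indicators $a,a'\in\{0,1\}$ has penetrance
$$ K+\tfrac12K'\cdot\bigl((a-p)+(a'-p)\bigr)+\tfrac12K''\cdot(a-p)(a'-p). $$
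The centered indicators of distinct parental alleles are independent, with mean $0$ and variance $h$. Given IBD sharing $0$, $1$ or $2$, the product of the two siblings' penetrances therefore has expectation $V_0$, $V_0+V_1/4$ or $V_0+V_1/2+V_2$. These cases account for $4$, $8$ and $4$ of the sixteen inheritance vectors, which gives $N$. The same computation applies to the bilinear forms obtained by giving the siblings different tables $f$. For $k$ loci, independence makes these bilinear forms tensor products of the one-locus forms.
\end{proof}

We use the coordinates $u=(N^{\otimes k})^{-1}z$ on the complex projective space $P^{3^k-1}$. The distributions with $u\geq0$ form a simplex, which is Holmans' triangle when $k=1$. For $f\neq 0$, the variety $X_f$ is the Zariski closure of the image of $p\mapsto V(p)$, and $I_f\subset\CC[u]$ is its homogeneous prime ideal. Scaling $f$ changes neither.

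Each $V_\alpha$ has degree at most four in each variable. Hence $X_f$ is a linear image of the embedding of $(P^1)^k$ by $\mathcal O(4,\ldots,4)$, which has degree $k!\,4^k$. Projection does not raise the degree, and a variety is cut out by its Chow equations \cite[\S3.3]{dalbec}. So, for every $f\neq0$,
\begin{equation}\label{chow}
\sigma(f)\,\leq\,\deg X_f\,\leq\,k!\,4^k .
\end{equation}
We call $f$ \emph{regular} if the $V_\alpha$, homogenized to degree four in each pair $(p_j,q_j)$, have no common zero on $(P^1)^k$. This absence of base points is the condition under which the resultant method of \cite{hs} works.

\begin{prop}\label{regular}
The table $f$ is regular if and only if $\partial^\alpha K(b)\neq0$ for all $\alpha\in\{0,2\}^k$ and $b\in\{0,1\}^k$.
\end{prop}

\begin{proof}
The homogenization of $V_\beta$ is $(pq)^\beta\bigl((\ell_{\beta_1}\otimes\cdots\otimes\ell_{\beta_k})f\bigr)^2$, where at each locus
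$$ \ell_0=(q^2,2pq,p^2),\qquad \ell_1=2(-q,\,q-p,\,p),\qquad \ell_2=(1,-2,1). $$
Given a point of $(P^1)^k$, put $\alpha_j=0$ if $p_jq_j=0$, and $\alpha_j=2$ otherwise. At that point $V_\alpha$ is a nonzero multiple of $\partial^\alpha K(b)^2$ for some $b\in\{0,1\}^k$. This proves sufficiency.

Conversely, given $\alpha$ and $b$, take $(p_j:q_j)=(b_j:1-b_j)$ if $\alpha_j=0$, and $(p_j:q_j)=(1:-1)$ if $\alpha_j=2$. At $(1:-1)$ both $\ell_0$ and $\ell_1$ are multiples of $\ell_2$. So at this point every $V_\beta$ is a multiple of $\partial^\alpha K(b)^2$.
\end{proof}

For $k=1$ the condition reads $f_0f_2(f_0-2f_1+f_2)\neq0$. These are the three factors removed from the B\'ezout determinant in \cite[\S3]{hs}.

\section{Folding the Cube of Allele Frequencies}

Our starting point is the one-locus model $f=(1,0,1)$ drawn in \cite[Figure 3]{hs}. Its prevalence is an even function of $s=2p-1$, so its parametrization folds the unit interval at the midpoint. We shall use further loci to undo this folding everywhere except over a prescribed algebraic set.

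Let $r\geq1$. For each nonempty subset $T$ of $\{1,\ldots,r\}$, let $g_T\in\RR[x_1,\ldots,x_n]$ be \emph{multilinear}, that is, of degree at most one in each variable. Zero polynomials are allowed. We take $k=n+r+2$ loci and name their allele frequencies
$$ (p_1,\ldots,p_k)=(p_1,\,w,\,x_1,\ldots,x_n,\,y_1,\ldots,y_r). $$
Put $s=2p_1-1$, and let $K=K_0+sK_1+s^2K_2$, where
\begin{equation}\label{K}
\begin{aligned}
K_0&\,=\,C+\sum_{T\neq\emptyset} g_T(x)\prod_{j\in T}\bigl(y_j-\tfrac12\bigr),\\
K_1&\,=\,y_1y_2\cdots y_r-2^{-r},\\
K_2&\,=\,(4w^2-1)\prod_{i=1}^n(1+x_i^2)\prod_{j=1}^r(1+y_j^2).
\end{aligned}
\end{equation}
Let $f$ be the table with prevalence $K/(2C)$. Its entries tend to $1/2$ as $C\to\infty$. We fix any $C>0$ for which they all lie in $(0,1)$, and we compute the $V_\alpha$ from the unscaled polynomial $K$.

The coordinates of the folded cube are $t_1=s^2$ and $t_i=p_i$ for $i\geq2$. We define
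$$ B=\CC[t_1,\ldots,t_k,1/H],\qquad
H=h_1\cdots h_k\cdot(2w+1)\prod_{i=1}^n(1+x_i^2). $$
This makes sense because $h_1=(1-t_1)/4$. Note that $H$ is positive on the open cube $(0,1)^k$, and that $\CC[p,1/H]=B\oplus Bs$.

\begin{thm}\label{universal}
The table $f$ defined by (\ref{K}) is regular, its parametrization is birational, and $X_f$ has degree $k!\,4^k$. There is an affine open set $U\subset P^{3^k-1}$, containing the image of $(0,1)^k$, such that the coordinate ring of $X_f\cap U$ is
$$ B\oplus Js,\qquad\hbox{where}\quad
J=\langle\, g_T : T\neq\emptyset\,\rangle+\langle\, K_1,\ 2w-1\,\rangle\,\subseteq\, B. $$
\end{thm}

\begin{proof}
The polynomial $K_0+sK_1$ is multilinear. So whenever $\alpha$ has an entry $2$, we have $\partial^\alpha K=\partial^\alpha(s^2K_2)$. Now $s^2K_2$ is a product of $k$ univariate quadratics, none of which vanishes at $0$ or $1$. Also $K$ is positive on $\{0,1\}^k$. By Proposition \ref{regular}, $f$ is regular.

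Write $\two=(2,\ldots,2)$, and let $e_i$ be the unit vectors. The same product formula gives
$$ V_{\two}=256\,(h_1\cdots h_k)^2
\qquad\hbox{and}\qquad
\frac{V_{\two-e_i}}{V_{\two}}=\frac{4t_i}{1-t_i}\quad(i=1,\ldots,k). $$
Thus $V_{\two}$ is a unit of $B$, and $t_i$ is the pullback of the rational function
\begin{equation}\label{tau}
\tau_i\,=\,\frac{u_{\two-e_i}}{u_{\two-e_i}+4u_{\two}} .
\end{equation}
Let $U$ be the set where $u_{\two}$, the denominators in (\ref{tau}), and $H(\tau)$ are all nonzero. It contains the image of $(0,1)^k$. Its coordinate ring is generated by the $u_\alpha/u_{\two}$, the $\tau_i$ and $1/H(\tau)$. Hence the coordinate ring of $X_f\cap U$ is the subring of $B\oplus Bs$ generated by $B$ and the $V_\alpha$. Split these into even and odd parts,
$$ V_\alpha=E_\alpha+s\,O_\alpha\qquad\hbox{with}\quad E_\alpha,O_\alpha\in\RR[t]. $$
The subring is then $B\oplus J's$, where $J'$ is generated by the $O_\alpha$. We must show that $J'=J$.

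Write $\alpha=(a,\beta)$, where $a$ is the entry at the first locus, and put $D^\beta=\partial^\beta/\beta!$. From (\ref{V}) we get $O_{2\beta}=0$ and
\begin{align*}
O_{0\beta}&=2h^\beta\cdot D^\beta K_1\cdot(D^\beta K_0+t_1D^\beta K_2),\\
O_{1\beta}&=16h_1h^\beta\cdot D^\beta K_1\cdot D^\beta K_2 .
\end{align*}
The factor $D^\beta K_1$ is zero unless $D^\beta$ is one of the operators $\partial_T=\prod_{j\in T}\partial/\partial y_j$. In particular, no derivative of any $g_T$ with respect to $x$ enters $J'$. We index the remaining $\beta$ by $T$.

The two elements with $T=\emptyset$ generate $\langle K_1K_0,K_1K_2\rangle$. For $T\neq\emptyset$ we have
\begin{equation}\label{odd}
O_{0T}=\varepsilon_T\,(\partial_TK_0+t_1\partial_TK_2),\qquad
O_{1T}=8h_1\varepsilon_T\,\partial_TK_2,
\end{equation}
where $\varepsilon_T=2y_1\cdots y_r\prod_{j\in T}(1-y_j)$ is a unit of $B$. Since $\partial_TK_0$ is a combination of the $g$'s and $\partial_TK_2$ is divisible by $2w-1$, we have $J'\subseteq J$.

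For the converse, observe that $g_T$ is the value of $\partial_TK_0$ at $y=(\frac12,\ldots,\frac12)$. Taylor's formula and (\ref{odd}) give
\begin{equation}\label{taylor}
g_T\,=\,\sum_{S\supseteq T}\varepsilon_S^{-1}
\Bigl(O_{0S}-\frac{t_1}{8h_1}\,O_{1S}\Bigr)\prod_{j\in S\setminus T}\bigl(\tfrac12-y_j\bigr).
\end{equation}
So $g_T\in J'$. It follows that $K_1K_0\equiv CK_1$ modulo $J'$, and hence $K_1\in J'$. For $T=\{1,\ldots,r\}$, the element $O_{1T}$ is a unit times $2w-1$. Therefore $J'=J$.

Since $J\neq0$, the function field of $X_f$ contains $s$ and equals $\CC(p)$. The parametrization is thus birational and has no base points, so its image has degree $k!\,4^k$.
\end{proof}

The ring $B\oplus Js$ is a localization of the Rees-like algebra, in the sense of \cite{mp}, of the ideal of $\CC[w,x,y]$ with the same generators as $J$. It has a direct statistical meaning. Call $p\in(0,1)^k$ \emph{ambiguous} if another point of $(0,1)^k$ gives the same sharing probabilities.

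\begin{cor}\label{ambiguous}
For the model (\ref{K}), the ambiguous points are those with
$$ p_1\neq\tfrac12,\qquad w=\tfrac12,\qquad y_1\cdots y_r=2^{-r},\qquad g_T(x)=0\ \hbox{ for all }T\neq\emptyset. $$
Hence, for every compact real algebraic set $Z$, there is a regular model whose ambiguous set is homeomorphic to two copies of $Z\times\RR^r$, for some $r$.
\end{cor}

\begin{proof}
Two distinct points of the cube agree on $B$ exactly when they differ by $s\mapsto-s$ with $s\neq0$. They then agree on $Js$ exactly when $J$ vanishes there.

Equations for $Z$ can be made multilinear by introducing copies of the variables and equating the copies. An affine change in each coordinate then moves $Z$ into the open cube. Finally, the set of admissible $y$ is an open cell of dimension $r-1$, as one sees by taking logarithms.
\end{proof}

\section{Invariants of Doubly Exponential Degree}

A \emph{syzygy} of a list of polynomials $g=(g_1,\ldots,g_m)$ is a vector $a$ of polynomials with $\sum a_jg_j=0$. Let $\syz(g)$ be the least $D$ such that the module of syzygies is generated by vectors whose entries have degree at most $D$.

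We keep the notation of Section 3. Let $z^*\in X_f$ be the point given by $p=(\frac12,\ldots,\frac12)$. We say that invariants $F_1,\ldots,F_M$ \emph{generate at $z^*$} if they generate the stalk of the ideal sheaf of $X_f$ at $z^*$. Any generating set of $I_f$ has this property.

\begin{prop}\label{gradient}
Suppose that each $g_T$ in (\ref{K}) is homogeneous in the variables $\xi_i=x_i-\frac12$. If invariants of degree at most $d$ generate at $z^*$, then $\syz(g)\leq4n(d-1)$.
\end{prop}

\begin{proof}
Consider the slice $p_1=w=y_1=\cdots=y_r=\frac12$ of the parameter space, and let $R=\CC[\xi]_{\langle\xi\rangle}$ be its local ring at the center. Let $F$ be a homogeneous rational function of $u$ whose denominator is nonzero at $z^*$. We write $\overline F\in R$ for the restriction of $F(V(p))$ to the slice. Let $c_T>0$ be the value of $\varepsilon_T$ on the slice, and define the vector
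$$ \Sigma(F)\,=\,\Bigl(\,c_T\cdot\overline{\partial F/\partial u_{0T}}\,\Bigr)_{T\neq\emptyset}. $$
It satisfies $\Sigma(FF')=\overline F\,\Sigma(F')+\overline{F'}\,\Sigma(F)$.

We first show that $\Sigma(F)$ is a syzygy of $g$ over $R$ whenever $F$ vanishes on $X_f$. On the slice we have $s=0$, so $\partial V_\alpha/\partial s=O_\alpha$ there. Moreover $K_1$ and all $\partial_TK_2$ vanish there. By (\ref{odd}), $O_{0T}$ restricts to $c_Tg_T$ for $T\neq\emptyset$, and every other $O_\alpha$ restricts to zero. Differentiating $F(V(p))=0$ with respect to $s$ gives $\sum_T\Sigma(F)_T\,g_T=0$.

Next we show that every syzygy arises in this way. For $b\in B$, put $\tilde b=b(\tau)$, a function on $U$ which pulls back to $b$. The functions (\ref{tau}) involve none of the coordinates $u_{0T}$, so $\Sigma(\tilde b)=0$. The function
$$ W_\alpha\,=\,\widetilde{V_{\two}}\cdot\frac{u_\alpha}{u_{\two}}-\widetilde{E_\alpha} $$
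pulls back to $sO_\alpha$. For $S\neq\emptyset$ we have $\Sigma(W_{0S})=c_Se_S$ and $\Sigma(W_{1S})=0$, where $e_S$ is a unit vector. In the right hand side of (\ref{taylor}), replace each $O_\alpha$ by $W_\alpha$ and each coefficient $b$ by $\tilde b$. The resulting function $Y_T$ pulls back to $sg_T$. The coefficients with $S\neq T$ vanish on the slice, so $\Sigma(Y_T)=e_T$. Given a syzygy $a$ with entries in $\CC[x]\subset B$, the function
$$ F_a\,=\,\sum_T\widetilde{a_T}\,Y_T $$
pulls back to $s\sum a_Tg_T=0$. Thus $F_a$ vanishes on $X_f\cap U$, and $\Sigma(F_a)=a$.

Now let $F_1,\ldots,F_M$ be invariants of degree at most $d$ which generate at $z^*$. Then $F_a=\sum Q_lF_l$ for homogeneous rational functions $Q_l$ defined at $z^*$. Since $\overline{F_l}=0$, we get $a=\sum\overline{Q_l}\,\Sigma(F_l)$. So the vectors $\Sigma(F_l)$ generate the syzygies over $R$. Their entries are polynomials of degree at most $4n(d-1)$, because each $V_\alpha$ has degree at most $4n$ in $x$.

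The syzygy module over $\CC[\xi]$ is graded, so the homogeneous components of the $\Sigma(F_l)$ are syzygies obeying the same degree bound. The quotient by the submodule they generate is a graded module whose localization at $\langle\xi\rangle$ is zero. Hence this quotient is zero.
\end{proof}

The restriction to multilinear forms costs very few variables. The \emph{length} of a list of nonzero polynomials is the sum, over all their terms, of one plus the degree of the term.

\begin{lem}\label{linearize}
Let $g$ be a list of nonzero real polynomials in $n$ variables, of length $L\geq2$, and let $l=\lceil\log_2L\rceil$. There is a list $G$ of at most $L$ homogeneous multilinear real polynomials in $n+2l+1$ variables with $\syz(G)\geq\syz(g)$.
\end{lem}

\begin{proof}
Write $g_j=\sum_\mu c_{j\mu}\,\mu$ for $j=1,\ldots,m$. For a monomial $\mu\neq1$, let $x_\mu$ be the first variable dividing it, and call $\mu'=\mu/x_\mu$ its parent. Let $\mathcal M$ consist of the monomials occurring in $g$ and all their ancestors. Then $|\mathcal M|-1+m\leq L$.

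Take new variables $x_0$ and $v_{i0},v_{i1}$ for $i=1,\ldots,l$. Assign to the elements $\mu\in\mathcal M$ distinct monomials $\omega_\mu$ of the form $v_{1b_1}\cdots v_{lb_l}$. The list $G$ consists of
$$ G_j=\sum_\mu c_{j\mu}\,\omega_\mu\quad(1\leq j\leq m),\qquad
G'_\mu=x_0\,\omega_\mu-x_\mu\,\omega_{\mu'}\quad(\mu\in\mathcal M\setminus\{1\}). $$

Given a syzygy of $G$, set $v=0$ in its entries. The result is again a syzygy, since all members of $G$ are homogeneous of degree $l$ in $v$. The $\omega_\mu$ are linearly independent over $\CC[x_0,x]$, so we may then substitute $x_0\mapsto1$ and $\omega_\mu\mapsto\mu$. This kills the $G'_\mu$, and the entries belonging to the $G_j$ become a syzygy of $g$. This map of syzygy modules does not raise degrees, so it is enough to show that it is onto.

Modulo the $\CC[x]$-span of the polynomials $G'_\mu|_{x_0=1}$, we have $\omega_\mu\equiv\mu\,\omega_1$, and hence $G_j\equiv g_j\,\omega_1$. Every syzygy of $g$ therefore extends to a syzygy of $G|_{x_0=1}$ with entries in $\CC[x]$. Homogenizing with $x_0$ gives a preimage.
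\end{proof}

\begin{thm}\label{transfer}
Let $g$ be any list of nonzero real polynomials in $n$ variables, of length $L\geq2$, and let $k\geq n+3\lceil\log_2L\rceil+4$. There is a regular $k$-locus table $f$, with entries as close to $1/2$ as desired and with $\deg X_f=k!\,4^k$, such that any invariants which generate at $z^*$ include one of degree at least $\syz(g)/(4k)$. In particular,
$$ \gamma(f)\,\geq\,\frac{\syz(g)}{4k}. $$
\end{thm}

\begin{proof}
Take $G$ from Lemma \ref{linearize} and put $r=l+1$. Pad $G$ with zeros to a list of $2^r-1$ polynomials, and add unused variables until there are $k-r-2$ of them. Neither step lowers $\syz(G)$. Substitute $x_i-\frac12$ for the $i$th variable, and apply Theorem \ref{universal} and Proposition \ref{gradient}.
\end{proof}

We now bound $\gamma$ from above. Doubly exponential bounds hold for all polynomial parametrizations \cite{cc}. The standard argument below keeps the number $3^k$ of coordinates out of the top exponent. It uses Hermann's theorem in the form given in \cite[\S3]{asch}: if a matrix over a polynomial ring in $n$ variables over a field has $m$ rows and entries of degree at most $D$, then its kernel is generated by vectors of degree at most $(2mD)^{2^n}$.

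\begin{prop}\label{upper}
For every $f\neq0$ we have $\gamma(f)\leq3^k\delta+(2\cdot3^k\delta^2)^{2^{k+1}}$, where $\delta=\deg X_f\leq k!\,4^k$.
\end{prop}

\begin{proof}
Let $A=\CC[u]/I_f$. Choose a Noether normalization $P\subset A$ generated by at most $k+1$ linear forms, and complete these to a coordinate system by $v_1,\ldots,v_c$, where $c<3^k$. The extension of fraction fields has degree $\delta$. Since $P$ is normal, each $v_i$ satisfies a monic homogeneous equation of degree $\delta$ over $P$. The ideal $I_f$ is generated by these equations together with the $P$-linear relations among the monomials $v^a$ with all $a_i<\delta$.

A general linear form $\theta$ generates the field extension. The $P$-linear map $A\to P^\delta$ given by $b\mapsto(\mathrm{Tr}(b\theta^j))_{0\leq j<\delta}$ is injective, and the trace preserves degrees. So the relations form the kernel of a matrix over $P$ with $\delta$ rows and entries of degree at most $3^k\delta$. Apply Hermann's theorem and add the degree of $v^a$.
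\end{proof}

For the lower bound we use the theorem of Koh \cite{koh}, which also underlies \cite{mp}. For every $\nu\geq1$ there is an ideal in $22\nu$ variables, generated by at most $22\nu$ forms of degree at most two with rational coefficients, which has a minimal first syzygy of degree at least $2^{2^{\nu-1}}$. A minimal generating list $g$ of this ideal satisfies
\begin{equation}\label{kohbound}
\syz(g)\,\geq\,2^{2^{\nu-1}}-2
\qquad\hbox{and}\qquad
L\,\leq\,66\,\nu\binom{22\nu+1}{2}.
\end{equation}

\begin{cor}\label{double}
Let $\gamma_k$ be the maximum of $\gamma(f)$ over all nonzero $k$-locus tables with entries in $[0,1]$. As $k\to\infty$,
$$ k/22-O(\log k)\,\leq\,\log_2\log_2\gamma_k\,\leq\,k+O(\log k). $$
The same holds for the maximum over regular tables with $\deg X_f=k!\,4^k$.
\end{cor}

\begin{proof}
By (\ref{kohbound}), Theorem \ref{transfer} applies with $\nu=k/22-O(\log k)$. The upper bound follows from Proposition \ref{upper}.
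\end{proof}

The constant $1/22$ comes from Koh's examples and not from the genetics, because Theorem \ref{transfer} adds only $O(\log n)$ loci to a system of polynomial length. Yap \cite{yap} gives binomial systems of degree $d$ in $n$ variables, for large $d$ and $n$, whose syzygies need degree $d^{2^m}$ with $m\sim n/2$. Using these instead raises the lower bound to $k/2-o(k)$.

\section{Hypersurfaces in a Face of Holmans' Simplex}

We turn to set-theoretic equations, for which (\ref{chow}) gives $\sigma(f)\leq k^{(1+o(1))k}$. Let $\chi(n)$ be the largest absolute value of an entry of the inverse of an invertible $n\times n$-matrix with entries in $\{0,1\}$. Alon and V\~u \cite{av} proved that $\chi(n)=n^{(1/2+o(1))n}$.

\begin{thm}\label{face}
For every $k\geq2$ there is a nonzero table $f$ with entries in $[0,1]$ such that $\sigma(f)\geq\chi(k-1)$. Hence the maximum of $\sigma(f)$ over such tables lies between $k^{(1/2-o(1))k}$ and $k!\,4^k$.
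\end{thm}

\begin{proof}
We may assume $\chi(k-1)>1$. Choose a $0/1$-matrix $Q$ with columns $b_1,\ldots,b_{k-1}$, and a unit vector $b_k$, such that $Q^{-1}b_k$ has an entry of absolute value $\chi(k-1)$. Put $b_0=0$. The points $b_0,\ldots,b_k$ are distinct and affinely span $\RR^{k-1}$. Let $\lambda$ be their primitive integer affine dependency. Then $\lambda_k\neq0$ and $(\lambda_1,\ldots,\lambda_{k-1})=-\lambda_kQ^{-1}b_k$, so $\max|\lambda_i|\geq\chi(k-1)$.

The injective affine map $b\mapsto(1,\ldots,1)+(b,0)-(0,b)$ sends these points to vectors $a_0,\ldots,a_k\in\{0,1,2\}^k$ with coordinate sum $k$. We take the prevalence
$$ K\,=\,\frac{1}{k+1}\,\bigl(p^{a_0}+p^{a_1}+\cdots+p^{a_k}\bigr). $$
The one-locus prevalences $1$, $p$ and $p^2$ have characteristics $(1,1,1)$, $(0,\frac12,1)$ and $(0,0,1)$. Thus $f$ is an average of products of constant, additive and recessive models, and its entries lie in $[0,1]$.

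Let $\Lambda\simeq P^k$ be the subspace on which all coordinates other than $u_{a_0},\ldots,u_{a_k}$ vanish. Substitute $p=\epsilon\,x$ with $x\in(\CC^*)^k$, and let $\epsilon\to0$. If $|\alpha|<k$ then $V_\alpha=O(\epsilon^{2k-|\alpha|})=o(\epsilon^k)$. If $|\alpha|\geq k$ then $V_\alpha$ is zero unless $\alpha$ is one of the $a_i$, and $V_{a_i}=h^{a_i}/(k+1)^2$. So the limit is the point $(x^{a_0}:\cdots:x^{a_k})$ of $\Lambda$. These points are dense in the hypersurface $Z\subset\Lambda$ defined by the irreducible binomial
$$ \prod_{\lambda_i>0}u_{a_i}^{\lambda_i}\,-\,\prod_{\lambda_i<0}u_{a_i}^{-\lambda_i}. $$
The formula for $V_{a_i}$ shows that this binomial is an invariant. Hence $X_f\cap\Lambda=Z$. Among any forms that cut out $X_f$, there must be one that does not vanish on all of $\Lambda$. Its restriction to $\Lambda$ is a nonzero multiple of the binomial, whose degree is at least $\chi(k-1)$.
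\end{proof}

For large $k$, such examples must have base points. We show this by the method of moving quadrics \cite{cgz}.

\begin{prop}\label{moving}
If $f$ is regular then $\sigma(f)\leq2\cdot4^k$.
\end{prop}

\begin{proof}
Let $M_d$ be the space of polynomials of degree at most $4d+3$ in each $p_j$. Then $M=\bigoplus_{d\geq0}M_d$ is a graded $\CC[u]$-module, with $u_\alpha$ acting as $V_\alpha$, and its annihilator is $I_f$. We claim that $M$ is generated by $M_0$, with relations of degree at most two. Granting this, $M$ has a presentation matrix with $4^k$ rows. Its maximal minors have degree at most $2\cdot4^k$ and cut out the support $X_f$.

Put $\eta_j=h_j^2$, so that $M_d=\bigoplus\eta^\beta M_0$, summed over $\beta\in\{0,\ldots,d\}^k$. For $a\in\{0,1\}^k$ we have $V_{2a}=\eta^a\phi_a$, where $\phi_a$ has no zero on $\{0,1\}^k$ by Proposition \ref{regular}. So $\phi_a$ is a unit in $\CC[p]/\langle\eta_1,\ldots,\eta_k\rangle\simeq M_0$. Each $\beta$ is uniquely a sum of a chain $a_1\geq\cdots\geq a_d$ of $0/1$-vectors. Let $\mu_\beta=u_{2a_1}\cdots u_{2a_d}$. Multiplication by $\mu_\beta$ maps $M_0$ isomorphically onto $\eta^\beta M_0$, modulo the summands with componentwise larger exponent. By triangularity,
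\begin{equation}\label{basis}
M_d\,=\,\bigoplus_\beta\mu_\beta M_0 .
\end{equation}

Consider a term $u_{\alpha_1}\cdots u_{\alpha_d}\otimes m$ of $\CC[u]\otimes M_0$. The linear relations given by (\ref{basis}) for $d=1$ remove, one at a time, all factors whose index is not in $\{0,2\}^k$. Suppose that two remaining factors $u_{2a}$ and $u_{2a'}$ have incomparable indices. The case $d=2$ of (\ref{basis}) rewrites $u_{2a}u_{2a'}\otimes m$ using the $\mu_\beta$ with $\beta\geq a+a'$. This step increases the pair $(\sum|a_i|,\sum|a_i|^2)$ lexicographically, so the process ends with chains. Thus the relations of degree at most two reduce everything to the direct sum (\ref{basis}), which proves the claim.
\end{proof}

\section{A Numerical Instance and Statistical Perspectives}

Take $\nu=13$ in (\ref{kohbound}). Then $n=286$ and $L<2^{26}$, so Theorem \ref{transfer} applies with $k=368$. The resulting regular model satisfies
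$$ \sigma(f)\leq2^{737},\qquad
\deg X_f=368!\cdot4^{368}<2^{4048},\qquad
\gamma(f)>2^{4085}. $$
The resultants of \cite{hs} define this model as a set, but all invariants of their degree together fail to generate its ideal. Since Castelnuovo--Mumford regularity is at least the degree of any minimal generator, this model also violates the Eisenbud--Goto inequality, which was first disproved in \cite{mp}.

The obstruction in Theorem \ref{transfer} lies inside the statistical model. At $z^*$ every allele has frequency $1/2$ and every sharing probability is positive. Its source is the failure of identifiability in Corollary \ref{ambiguous}, which occurs even though the penetrances are known and a general $p$ is identifiable. For example, fix a point of $(0,1)^n$ with distinct coordinates, and let the nonzero $g_T$ be the $n$ elementary symmetric polynomials minus their values at that point. This gives a model with $n+\lceil\log_2(n+1)\rceil+2$ loci whose ambiguous set has $2\cdot n!$ connected components.

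The obstruction in Theorem \ref{face} comes instead from rare alleles. The nonnegative points of $\Lambda$ form a $k$-dimensional face of Holmans' simplex. Almost all distributions in that face lie outside the model, yet all of them satisfy every invariant of degree less than $\chi(k-1)$.

Taken together, these results limit any extension of \cite{hs} to all characteristics. Set-theoretic equations need superexponential degree, and ideal generators need doubly exponential degree even when there are no base points. We have not determined the optimal constants in the exponents of Corollary \ref{double} and Theorem \ref{face}, nor the value of $\gamma(f)$ for general characteristics.

\end{document}
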